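# A Continuous Task Has the Error Exponent of a Binary Vote: Optimal and Private Aggregation Under Known Mean Absolute Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Crowd sensing platforms rate a worker by her mean absolute error on continuous tasks and by her probability of a correct label on binary tasks. We determine the exchange rate between the two ratings. Suppose that workers report independently, possibly with bias, that worker $i$ has mean error at most a known $\theta_i<\alpha$, and that the result must lie within distance $\alpha$ of the truth. Then worker $i$ is worth one voter who errs with probability $p_i=\theta_i/(2\alpha)$. In every separable normed space, an explicit weighted average fails with probability at most $\prod_i 2\sqrt{p_i(1-p_i)}$. Its worst-case failure probability is within a constant factor of the error of the optimal vote, which no mechanism can beat. The constant depends only on a lower bound on the ratios $\theta_i/\alpha$. On the real line, the minimax failure probability equals the error of that vote exactly. Under $\epsilon$-differential privacy, for any norm in fixed dimension and a bounded ground truth, we find the minimax failure probability up to a polynomial factor. It is again that of the vote, now with weights capped at $\epsilon$. The first moment is a borderline case: if errors are measured by any higher moment, the optimal exponent can depend on the norm.**

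***Index Terms*—Data aggregation, mobile crowd sensing, minimax error exponent, normed spaces, differential privacy.**

## I. Introduction

A mobile crowd sensing (MCS) platform buys noisy reports, aggregates them, and publishes the result. The INCEPTION framework of Jin, Su, Xiao, and Nahrstedt [1] showed that these steps should be designed together. Its accuracy analysis assigns a score to each worker, and its auction buys workers until their scores add up to a target. The score therefore determines how many workers the platform pays.

INCEPTION uses two unrelated scores. A worker who labels a binary task correctly with probability $\theta$ scores $(2\theta-1)^2$. A worker with mean absolute error $\theta$ on a continuous task with tolerance $\alpha$ scores $(\alpha-\theta)^2$. Both come from Hoeffding bounds for linear rules. This raises a natural question: *how many binary voters is a continuous worker really worth?*

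On one hand, a continuous task contains a binary one. If the truth is one of two points just over $2\alpha$ apart, a worker with mean error $\theta$ can report the wrong point with probability almost $\theta/(2\alpha)$. On the other hand, sensed quantities such as locations, spectra, and matrices have many dimensions, and one expects them to be harder. Pairwise tests confine the truth to a set of diameter $2\alpha$, but in a general normed space such a set may need a ball of radius nearly $2\alpha$ to cover it. Known aggregation rules for normed spaces lose factors of this kind. Privacy adds a second obstacle, since the usual mechanism for selecting among many outputs spends twice the budget of a binary test.

We show that neither obstacle changes the error exponent. Throughout, reports are independent and the bounds $\theta_i<\alpha$ are known. Our contributions are as follows.

- **Aggregation in every norm.** We give a weighted average, with weights computed from the pairwise distances between reports, that attains the optimal exponent in every separable normed space (Theorem 1). It is minimax up to a constant factor when the ratios $\theta_i/\alpha$ are bounded below (Theorem 2). On the line, a randomized rule is exactly minimax for every finite crowd (Theorem 3).
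- **The role of the first moment.** For every $r>1$, the corresponding problem with $r$th moments can be exponentially harder in a finite-dimensional space than on the line (Theorem 4).
- **Privacy.** For any norm on $\mathbb R^d$ and a bounded ground truth, we determine the $\epsilon$-private minimax failure probability up to a factor that is polynomial for fixed $d$ (Theorems 5 and 6). The mechanism takes time exponential in $d$. Its analysis uses two tools of independent interest: a trimmed mean for arbitrary finite-dimensional norms, and a selection rule that avoids the usual factor of two in $\epsilon$.
- **Recruitment.** The resulting scores give an additive recruitment constraint that is sufficient and, up to logarithmic terms, necessary (Corollary 1).

## II. Related Work

For binary tasks, weighted majority with log-odds weights is optimal [2], and its error is well understood [3], [4]. For continuous tasks on $[0,1]$, Jin *et al.* [1] optimize a Hoeffding bound over averages with fixed weights. They do not compare with other rules.

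The closest results for general spaces are the multivariate median constructions of Nemirovski and Yudin [5], Minsker [6], and Hsu and Sabato [7]; see also [8]. They start from a tail bound on each report and enlarge its radius by a constant factor. They need less information than we do, but under a known mean error they do not give the optimal exponent, as Section V shows. Mean estimation in general norms [9], [10] is a different problem, because there the reports are unbiased.

On the line, deriving minimax intervals from two-point tests goes back to P. J. Huber [11], whose clipped location estimator we use as a subroutine. Juditsky and Nemirovski [12] developed that approach for linear functionals. Our test statistic is a product of affine factors, in the spirit of [13], [14]. Adding uniform noise before taking a median, as in Theorem 3, is an idea of M. Huber [15]. To our knowledge, the attainment of the two-point exponent in every norm is new, both with and without privacy.

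Clipped likelihood ratios give private tests of simple hypotheses with optimal sample complexity up to constants [16], and private e-values with optimal growth rates [17]. Our capped weights are an instance of that principle. Scoring an output by the amount of data that must be discarded follows the inverse sensitivity approach [18], [19]. That approach samples with the exponential mechanism [20], which halves the exponent. We replace this step.

## III. Preliminaries

### A. System Overview

We study one task and a set of $n\ge1$ recruited workers. The ground truth $x^*$ lies in a separable real normed space $V\neq\{0\}$. Worker $i$ reports $X_i\in V$, and the platform outputs $M(X_1,\dots,X_n)\in V$. The mechanism $M$ may be randomized.

### B. Reliability Level Model

*Definition 1 (Reliability Level):* The reports are *admissible* for $x^*$ if they are independent and $\mathbb E\|X_i-x^*\|\le\theta_i$ for all $i$.

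As in [1], the levels $\theta_i$ are public and satisfy $0<\theta_i<\alpha$, where $\alpha$ is the tolerance of the task. Nothing else is assumed about the noise.

*Definition 2 (Associated Vote):* Let

$$p_i=\frac{\theta_i}{2\alpha},\qquad w_i=\ln\frac{1-p_i}{p_i},\qquad q_i=-\ln\Big(2\sqrt{p_i(1-p_i)}\Big),$$

and put $W=\sum_iw_i$, $Q=\sum_iq_i$, and $p_0=\min_ip_i$. In the *associated vote*, each worker reports a uniformly random label in $\{\pm1\}$, and worker $i$ flips it independently with probability $p_i$. We write $\mathcal E(\mathbf p)$ for the smallest error probability of a rule that guesses the label.

Under label $\pm1$, a vote vector $z$ has probability $2^{-n}e^{-Q}\exp(\pm\frac12\sum_iw_iz_i)$. Summing half the smaller of the two values over $z$ gives

$$\mathcal E(\mathbf p)=\tfrac12e^{-Q}\,\mathbb E\exp\Big(-\tfrac12\Big|\sum_iw_iz_i\Big|\Big),\tag{1}$$

where $z$ is uniform on $\{\pm1\}^n$.

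### C. Design Objective

*Definition 3 (Risk):* The *risk* of $M$ is the supremum of $\Pr[\|M(X_1,\dots,X_n)-x^*\|>\alpha]$ over all $x^*$ and all admissible reports. The infimum of the risk over all $M$ is $R_V$.

*Definition 4 (Private Risk):* A mechanism is *$\epsilon$-differentially private* if replacing one report changes the probability of every output event by a factor of at most $e^\epsilon$. For $\rho>\alpha$, we define $R_V^\epsilon$ like $R_V$, but with $\|x^*\|\le\rho$ and with $M$ required to be $\epsilon$-differentially private.

Running a private mechanism independently on each task gives the guarantee of [1, Definition 1]. In all algorithms and proofs we divide the norm by $\alpha$, so that $\alpha=1$ and $\theta_i=2p_i$.

## IV. Design Details

### A. Data Aggregation Mechanism

#### 1) Proposed Mechanism

Like the rule in [1], Algorithm 1 returns a weighted average, but its weights depend on the data. It first estimates each report's distance from the truth by a robust average $m_i$ of that report's distances from all reports. It then assigns weights according to these estimates. We write

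$$\mu_i=\frac{e^{w_i}-1}{2},\qquad g_i(t)=\ln(1+\mu_it),\qquad \operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}.$$

Note that $g_i(2)=w_i$.

---

**Algorithm 1** Data Aggregation Mechanism

**Input:** reports $X_1,\dots,X_n$ and their reliability levels.

1. For each $i$, let $m_i$ be the smallest solution $m$ of $\sum_jw_j\operatorname{clip}(\|X_i-X_j\|-m)=0$.
2. If $m_i\ge2$, set $s_i=0$. Otherwise set $a_i=\max\{0,m_i-1\}$ and $s_i=g_i(a_i+2)-g_i(a_i)$.
3. Return $T=\sum_is_iX_i/\sum_is_i$, or $T=X_1$ if all $s_i$ vanish.

---

The sum in line 1 is piecewise linear in $m$ and falls from $W$ to $-W$, so sorting finds its root. The algorithm uses $O(n^2)$ distance evaluations and $O(n^2\log n)$ further operations.

#### 2) Analysis

We begin with an inequality for chords of the logarithm.

*Lemma 1:* Let $g(t)=\ln(1+\mu t)$ with $\mu>0$, and let $0\le a\le1$. For all $t\in[a,a+2]$,

$$g(t)\ge\tfrac12g(2)+\tfrac12\big(g(a+2)-g(a)\big)(t-1).$$

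*Proof:* By concavity, $g$ lies above its chord on $[a,a+2]$. It suffices to show that the chord is at least $g(2)/2$ at $t=1$. Its value there is $\mathbb Eg(Y)$, where $Y\in\{a,a+2\}$ has mean $1$. The variance of $Y$ is $1-a^2$, so $\mathbb E[Y(2-Y)]=a^2$.

Let $H(t)=g(2)t/2+\kappa t(2-t)$, with $\kappa$ chosen so that $H'(2)=g'(2)$. Concavity gives $g'(2)\le g(2)/2$, so $\kappa\ge0$. The quadratic $H$ interpolates $g$ at $0$ and doubly at $2$. Hence, for each $t\ge0$ there is $\xi\ge0$ with

$$g(t)-H(t)=\tfrac16g'''(\xi)\,t(t-2)^2\ge0.$$

Therefore $\mathbb Eg(Y)\ge\mathbb EH(Y)=g(2)/2+\kappa a^2\ge g(2)/2$. □

The next lemma is deterministic. It shows that the single point $T$ is close to every candidate that the data do not reject. Define

$$S(x)=\sum_ig_i\big(\min\{\|X_i-x\|,3\}\big).$$

*Lemma 2:* If $S(x)<W/2$, then $\|T-x\|<1$.

*Proof:* Write $d_i=\|X_i-x\|$. Concavity gives $g_j(t)\ge w_jt/2$ on $[0,2]$, so

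$$\sum_jw_j\big(\min\{d_j,2\}-1\big)<0.\tag{2}$$

We claim that $|m_i-d_i|<1$ for every $i$. If $m_i\ge d_i+1$, then $\|X_i-X_j\|-m_i\le d_j-1$. The $j$th clipped term in line 1 is then at most $\min\{d_j,2\}-1$, and the sum is negative by (2). If $m_i\le d_i-1$, then $\|X_i-X_j\|-m_i\ge1-d_j$, and the sum is positive by (2). Both cases contradict the choice of $m_i$.

Next, we show that every $i$ satisfies

$$g_i\big(\min\{d_i,3\}\big)\ge\frac{w_i}2+\frac{s_i}2(d_i-1).\tag{3}$$

If $m_i\ge2$, then $s_i=0$ and $d_i>1$, so (3) follows from $g_i(1)\ge w_i/2$. If $m_i<2$, then $a_i<1$ and $d_i\in[a_i,a_i+2]\subseteq[0,3]$, so (3) is Lemma 1.

Summing (3) gives $\sum_is_i(d_i-1)<0$. Thus $\sum_is_i>0$, and $\|T-x\|\le\sum_is_id_i/\sum_is_i<1$. □

*Theorem 1:* In every separable normed space, the risk of Algorithm 1 is at most

$$e^{-Q}=\prod_i2\sqrt{p_i(1-p_i)}.$$

*Proof:* Since $\mu_i\theta_i=1-2p_i$, independence gives $\mathbb Ee^{S(x^*)}\le\prod_i2(1-p_i)$. By Lemma 2 and Markov's inequality, the risk is at most $e^{-W/2}\prod_i2(1-p_i)=e^{-Q}$. □

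We now show that Algorithm 1 is optimal well beyond the exponent. We use the Berry–Esseen theorem in the following form [21]. If a sum of independent variables has variance $\sigma^2>0$, and each summand is within $b$ of its mean, then the distribution function of the sum is uniformly within $b/\sigma$ of the matching Gaussian one.

*Theorem 2:* Every $V$ satisfies $R_V\ge\mathcal E(\mathbf p)$. Moreover, if $w_i\le\omega$ for all $i$, there are constants $c,C>0$, depending only on $\omega$, such that

$$\frac{c\,e^{-Q}}{\sqrt{1+Q}}\le\mathcal E(\mathbf p)\le R_V\le\text{risk of Algorithm 1}\le\frac{C\,e^{-Q}}{\sqrt{1+Q}}.$$

*Proof:* Choose $x_+,x_-\in V$ at distance $2+\zeta$, with $\zeta>0$. Let the truth be one of them, and let worker $i$ report the other with probability $\theta_i/(2+\zeta)$. These reports are admissible. No output is within distance $1$ of both points, so every mechanism yields a rule for the corresponding vote with no larger error. Letting $\zeta\to0$ in (1) gives $R_V\ge\mathcal E(\mathbf p)$.

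*Lower estimate.* Let $U=\sum_iw_iz_i$ and $\tau^2=\sum_iw_i^2$. Since $q_i=\ln\cosh(w_i/2)$ and $w_i\le\omega$, we have $\tau^2=O_\omega(Q)$. If $\tau\le10\omega$, Jensen's inequality gives $\mathbb Ee^{-|U|/2}\ge e^{-5\omega}$. Otherwise, the standard normal density exceeds $0.24$ on $[-1,1]$, and Berry–Esseen gives

$$\Pr[|U|\le10\omega]\ge(4.8-2)\,\omega/\tau.$$

In both cases the estimate follows from (1).

*Upper estimate.* By Theorem 1 we may assume $Q\ge1$. The variable $\min\{\|X_i-x^*\|,3\}$ has mean at most $\theta_i$. Moving it a fixed fraction of the way toward $3$ gives a variable $Y_i\in[0,3]$ that is at least as large and has mean exactly $\theta_i$. Put $Z_i=g_i(Y_i)-w_i/2$ and $Z=\sum_iZ_i$. Then $|Z_i|\le\omega$ and $\mathbb Ee^{Z_i}=e^{-q_i}$. By Lemma 2, the failure probability is at most $\Pr[Z\ge0]$.

Let $\widetilde{\Pr}$ be the measure with density $e^{Z+Q}$. The $Z_i$ remain independent under it, and

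$$\Pr[Z\ge0]=e^{-Q}\,\widetilde{\mathbb E}\big[e^{-Z}\mathbf 1_{Z\ge0}\big],\qquad\widetilde{\mathbb E}e^{-Z}=e^Q.\tag{4}$$

Let $\sigma^2$ be the variance of $Z$ under $\widetilde{\Pr}$. Apply $e^t\le1+t+e^{2\omega}t^2$, valid for $|t|\le2\omega$, to each $\widetilde{\mathbb E}Z_i-Z_i$. The second identity in (4) then yields

$$Q\le-\widetilde{\mathbb E}Z+e^{2\omega}\sigma^2.$$

If $\sigma^2\ge e^{-2\omega}Q/2$, Berry–Esseen shows that $Z$ falls in any given unit interval with $\widetilde{\Pr}$-probability $O_\omega(Q^{-1/2})$. Summing over the intervals $[k,k+1)$ with weights $e^{-k}$ bounds the first expectation in (4) by $O_\omega(Q^{-1/2})$. Otherwise $\widetilde{\mathbb E}Z\le-Q/2$, and Chebyshev's inequality bounds that expectation by $4\sigma^2/Q^2\le2/Q$. □

On the line, the constant factor can be removed.

*Theorem 3:* For all $n$ and all reliability levels, $R_{\mathbb R}=\mathcal E(\mathbf p)$. The minimum is attained by a weighted median of the points $Y_i=X_i+U_i$, where the $U_i$ are independent and uniform on $[-\alpha,\alpha]$.

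*Proof:* Call a set $J$ of workers *winning* if its weight $\sum_{i\in J}w_i$ exceeds $W/2$, or equals $W/2$ and $1\in J$. Supersets of winning sets are winning, and exactly one of $J$ and its complement is winning. Output the smallest $y$ for which $\{i:Y_i\le y\}$ is winning.

If $y<x^*-1$, then $\{i:Y_i<x^*-1\}$ is winning. If $y>x^*+1$, then $\{i:Y_i>x^*+1\}$ is winning. So a failure makes the set $\{i:|Y_i-x^*|>1\}$ winning. Worker $i$ belongs to this set independently, with probability

$$\mathbb E\min\{1,|X_i-x^*|/2\}\le p_i.$$

By monotonicity, the risk is at most the probability that the wrong voters in the associated vote form a winning set. A winning set is no more likely than its complement to be the set of wrong voters, so this probability is $\mathcal E(\mathbf p)$. Theorem 2 gives the reverse inequality. □

One might expect the exponent to be independent of the norm for other reliability measures too, such as the mean squared error. The next theorem shows that it is not.

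*Theorem 4:* Fix $r>1$ and $\alpha=1$, and replace the condition in Definition 1 by $\mathbb E\|X_i-x^*\|^r\le1-\delta$. There are a finite-dimensional space $V$, a number $\delta\in(0,1)$, and constants $0<c_1<c_2$ such that, for all large $n$,

$$R_{\mathbb R}\le e^{-c_2n}\qquad\text{and}\qquad R_V\ge e^{-c_1n}.$$

*Proof:* Put $s=r-1$ and $h(u)=\ln(1+su^r)$.

*The line.* We have $r/h'(u)=u+u^{-s}/s$. For $0<t<1$, the binomial series gives $(1-t)^{-s}-(1+t)^{-s}\ge2st$, and hence $h'(1+t)\ge h'(1-t)$. Integrating, and using that $h$ is increasing, we get $h(u)+h(v)\ge2\ln r$ whenever $u,v\ge0$ and $u+v\ge2$.

Consequently, the set $\{x:\sum_ih(|X_i-x|)<n\ln r\}$ has diameter at most $2$. Output the midpoint of its convex hull, or any point if it is empty. By Markov's inequality, the set misses $x^*$ with probability at most $(1-s\delta/r)^n$. So we may take $c_2=s\delta/r$.

*The space $V$.* For $k\ge4$, let $V=\{u\in\mathbb R^k:\sum_lu_l=0\}$ with the maximum norm. Define

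$$x_l=\frac{1+k^{-2}}{k-1}\,(ke_l-\mathbf 1),\qquad l=1,\dots,k.$$

Every $u\in V$ has a coordinate $u_l\le0$, and then $\|u-x_l\|>1$. Also, $\|x_j+x_l\|$ equals $1-1/k+O(k^{-2})$ for $j\ne l$, and $2+O(k^{-2})$ for $j=l$.

Let $\gamma=e^{-s}$. When the truth is $x_l$, let each report follow the law $P_l$ that gives mass $\gamma/k$ to $-x_l$ and spreads the rest evenly over the other points $-x_j$. Define $\delta$ so that the moment condition holds with equality. Let $P_0$ be uniform on $\{-x_1,\dots,-x_k\}$, and let $D=\mathrm{KL}(P_0\|P_l)$. Then

$$\delta=\frac{r-\gamma(2^r-1)}k+O(k^{-2}),\qquad D=\frac{s-1+\gamma}k+O(k^{-2}).$$

It follows that

$$k(c_2-D)\to\gamma s\Big(\frac{e^s-1}s-\frac{2^r-1}r\Big)=\gamma s\int_0^1\big(e^{st}-(1+t)^s\big)\,dt>0.$$

Fix $k$ large enough that $0<D<c_2$ and $\delta<1$, and choose $c_1\in(D,c_2)$.

Under $P_0^n$, every mechanism is farther than $1$ from some $x_l$ with probability at least $1/k$. By the law of large numbers, the log-likelihood ratio of $P_0^n$ to $P_l^n$ is $nD+o(n)$ with $P_0^n$-probability tending to $1$. The same event therefore has probability at least $e^{-nD-o(n)}$ under $P_l^n$, uniformly over mechanisms. □

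### B. Data Perturbation Mechanism

#### 1) Proposed Mechanism

In this section $V$ is $\mathbb R^d$ with an arbitrary norm. We cap the weights at $\epsilon$ and define the private scores

$$v_i=\min\{w_i,\epsilon\},\qquad q_i^\epsilon=-\ln\big((1-p_i)e^{-v_i/2}+p_ie^{v_i/2}\big),\qquad Q^\epsilon=\sum_iq_i^\epsilon.$$

Thus $q_i^\epsilon=q_i$ when $w_i\le\epsilon$. All workers with $w_i\ge\epsilon$ receive the same weight.

Put $c_i=e^{v_i}-1$, $W_\epsilon=\sum_iv_i$, $\Delta=\max_iv_i$, and

$$\Theta=\sum_i\frac{2c_ip_i}{1+c_ip_i},\qquad K=\frac{W_\epsilon-\Theta}2,\qquad\eta=\frac{p_0}{2(W_\epsilon+1)}\le\frac14.$$

Since $p_i\le1/(1+e^{v_i})$, the $i$th term of $\Theta$ is at most $1-e^{-v_i}\le v_i$. Hence $0\le K<W_\epsilon/2$.

We score a candidate $x$ by the weight that must be discarded before the remaining reports are close to it. With $\Theta'=(1-2\eta)\Theta$, let

$$\ell(x)=\min\Big\{\sum_i(v_i-u_i):\ 0\le u_i\le v_i,\ \sum_iu_i\|X_i-x\|\le\Theta'\Big\}.\tag{5}$$

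This is a fractional knapsack problem and is solved by sorting.

Let $\mathcal C$ be a fixed maximal $\eta$-separated subset of the ball of radius $\rho+2$. It is an $\eta$-net of that ball, and comparing volumes gives $m:=|\mathcal C|\le(1+2(\rho+2)/\eta)^d$. Let $\mathcal A=\{x\in\mathcal C:\|x\|\le\rho+1\}$.

---

**Algorithm 2** Data Perturbation Mechanism

**Input:** reports, reliability levels, $\epsilon$, and the net $\mathcal C$.

1. For each $t\in\mathcal C$, let $\phi(t)$ be the minimum of $0$ and the numbers $\ell(x)-K$ over all $x\in\mathcal A$ with $\|x-t\|>1-\eta$.
2. Set $L=16m^2e^{4\Delta/3}$. Find the smallest $\kappa>0$ for which the numbers $P(t)=\min\{Le^{\phi(t)},\,\kappa e^{\phi(t)/3}\}$ sum to $1$.
3. Return $t$ with probability $P(t)$.

---

Given the net, the algorithm uses a number of operations and distance evaluations polynomial in $m$ and $n$.

#### 2) Analysis

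The privacy proof needs some output to have $\phi(t)=0$ on every input. This follows from a geometric fact. On the line, the trimmed mean has the property stated in the next lemma. We show that every finite-dimensional normed space has a point with the same property and the same constant.

*Lemma 3 (Trimmed Center):* Let $y_1,\dots,y_n$ be points of a finite-dimensional normed space, with positive weights $v_i$ of total $W_\epsilon$. Let $0\le K<W_\epsilon/2$. There is a point $z$ such that

$$(W_\epsilon-2K)\,\|z-x\|\le\sum_iu_i\|y_i-x\|$$

for every $x$ and all $u_i\in[0,v_i]$ with $\sum_iu_i\ge W_\epsilon-K$.

*Proof:* We may restrict to $\sum_iu_i=W_\epsilon-K$. Each pair $(x,u)$ confines $z$ to a compact ball, so it suffices to treat finitely many pairs $(x_j,u^j)$. Let

$$r_j=\frac{\sum_iu_i^j\|y_i-x_j\|}{W_\epsilon-2K}.$$

Translate so that the origin minimizes the convex function $z\mapsto\max_j(\|z-x_j\|-r_j)$. Suppose, for a contradiction, that the minimum is positive.

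Keep only the indices that attain the maximum at the origin. For these, $N_j:=\|x_j\|>r_j$. The subgradient optimality condition gives a probability vector $\pi$ and linear functionals $f_j$ of norm at most $1$ with

$$f_j(x_j)=N_j,\qquad\sum_j\pi_jf_j=0.$$

Put $\bar N=\sum_j\pi_jN_j$ and $\bar x=\sum_j\pi_jx_j$. We claim that for every point $y$ and all numbers $b_j\in[0,1]$,

$$\sum_j\pi_j(1-b_j)\|y-x_j\|\ge\bar N-\sum_j\pi_jb_j\big(\bar N+N_j-f_j(\bar x)\big).\tag{6}$$

To prove this, let

$$\gamma=\sum_j\pi_jb_j,\qquad A=\sum_j\pi_jb_jN_j,\qquad f=\sum_j\pi_jb_jf_j.$$

The functional $f$ has norm at most $\gamma$, so $h_j=(1-\gamma)f_j+f$ has norm at most $1$. Moreover,

$$\sum_j\pi_j(1-b_j)h_j=-(1-\gamma)f+(1-\gamma)f=0.$$

Using $\|y-x_j\|\ge h_j(x_j-y)$, we see that the left side of (6) is at least

$$\begin{aligned}\sum_j\pi_j(1-b_j)h_j(x_j)&=(1-\gamma)(\bar N-A)+f(\bar x)-\sum_j\pi_jb_jf(x_j)\\&\ge(1-\gamma)(\bar N-A)+f(\bar x)-\gamma A\\&=(1-\gamma)\bar N-A+f(\bar x).\end{aligned}$$

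The last expression is the right side of (6).

Now apply (6) with $y=y_i$ and $b_j=1-u_i^j/v_i$, multiply by $v_i$, and sum over $i$. For each $j$ the discarded weights add up to $K$. Since $\sum_j\pi_jf_j(\bar x)=0$, we obtain

$$(W_\epsilon-2K)\sum_j\pi_jr_j\ge W_\epsilon\bar N-2K\bar N.$$

This contradicts $r_j<N_j$. □

The exponential mechanism loses a factor of two because its normalizing constant can change as fast as its scores. In line 2 of Algorithm 2, the flatter branch carries most of the probability and keeps the normalizer stable. The steeper branch controls the tails.

*Lemma 4 (Selection):* Let $\phi,\phi':\mathcal C\to\mathbb R$ both have maximum $0$, and suppose $|\phi-\phi'|\le\Delta$. Then line 2 of Algorithm 2 defines distributions $P$ and $P'$, and $P'\le e^\Delta P$.

*Proof:* The sum in line 2 is continuous and nondecreasing in $\kappa$. It vanishes at $\kappa=0$ and is at least $1$ at $\kappa=1$. So $\kappa$ exists and $\kappa\le1$, and likewise for $\kappa'$. It suffices to prove $\kappa'\le e^{2\Delta/3}\kappa$, because then both branches of the minimum grow by a factor of at most $e^\Delta$.

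Let $G=\{t:Le^{\phi(t)}\ge e^{4\Delta/3}\kappa e^{\phi(t)/3}\}$. For $t\notin G$,

$$P(t)\le e^{\phi(t)/3}\le\frac{e^{2\Delta/3}}{\sqrt L}=\frac1{4m}.$$

Thus $b:=P(\mathcal C\setminus G)\le1/4$.

Evaluate the terms in line 2 for $\phi'$ at the parameter $e^{2\Delta/3}\kappa$. Every term is at least $e^{-\Delta}P(t)$, and for $t\in G$ it is at least $e^{\Delta/3}P(t)$. Their sum is therefore at least

$$(1-b)e^{\Delta/3}+be^{-\Delta}\ge e^{(1-b)\Delta/3-b\Delta}\ge1.$$

Minimality of $\kappa'$ gives the required bound. □

It remains to show that a candidate near the truth rarely has a large score.

*Lemma 5:* For admissible reports and any fixed $x$ with $\|x-x^*\|\le\eta$,

$$\mathbb Ee^{\ell(x)-K}\le13(W_\epsilon+2)\,e^{-Q^\epsilon}.$$

*Proof:* Write $d_i=\|X_i-x\|$. Linear programming duality applied to (5) gives $\ell(x)=\max_{\lambda\ge0}F(\lambda)$, where

$$F(\lambda)=\sum_iv_i\min\{\lambda d_i,1\}-\lambda\Theta'.$$

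Since $F(0)=0$, a maximizer satisfies $\lambda\Theta'\le W_\epsilon$. Rounding it up to a multiple of $1/\Theta'$ lowers $F$ by at most $1$. Hence $e^{\ell(x)}\le e\sum_\lambda e^{F(\lambda)}$, where the sum runs over at most $W_\epsilon+2$ fixed values. Each of them satisfies $\lambda\Theta\le2(W_\epsilon+1)$.

Fix one such $\lambda$. Convexity gives $e^{v_i\min\{\lambda d_i,1\}}\le1+c_i\lambda d_i$, and we have $\mathbb Ed_i\le2p_i(1+\eta/(2p_0))$. Bounding $y\mapsto\ln(1+c_iy)$ by its tangent at $y=p_i$, we obtain

$$\begin{aligned}\ln\mathbb Ee^{F(\lambda)}&\le\sum_i\ln(1+c_ip_i)-\frac\Theta2+\lambda\Theta\Big(1+\frac\eta{2p_0}\Big)-\lambda\Theta'\\&=\sum_i\ln(1+c_ip_i)-\frac\Theta2+\lambda\Theta\Big(\frac\eta{2p_0}+2\eta\Big).\end{aligned}$$

The last term is at most $3(W_\epsilon+1)\eta/p_0=3/2$. Finally,

$$\sum_i\ln(1+c_ip_i)-\frac\Theta2-K=\sum_i\ln(1+c_ip_i)-\frac{W_\epsilon}2=-Q^\epsilon,$$

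and $e^{5/2}<13$. □

We can now state both private bounds. Let $\Lambda=2n\rho/\min_i\theta_i$, which is unchanged by rescaling the norm and is at least $2$.

*Theorem 5:* There is an absolute constant $C_0$ with the following property. For every norm on $\mathbb R^d$ and every $\epsilon>0$, Algorithm 2 is $\epsilon$-differentially private, and its risk over $\|x^*\|\le\rho$ is at most $\Lambda^{C_0d}e^{-Q^\epsilon}$.

*Proof:* We first show that $\max_t\phi(t)=0$ on every input. This is clear if no $x\in\mathcal A$ has $\ell(x)\le K$. Otherwise, apply Lemma 3 to the reports. Since $W_\epsilon-2K=\Theta$, the point $z$ is within $\Theta'/\Theta=1-2\eta$ of every such $x$. In particular $\|z\|\le\rho+2$, so some $t\in\mathcal C$ is within $\eta$ of $z$. This $t$ is within $1-\eta$ of every such $x$, and hence $\phi(t)=0$.

Replacing report $i$ changes $\ell(x)$ by at most $v_i$, since we may set $u_i=0$ in (5). It therefore changes each $\phi(t)$ by at most $\Delta\le\epsilon$. Lemma 4 gives privacy.

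For accuracy, fix $x\in\mathcal A$ within $\eta$ of $x^*$. Every $t$ with $\|t-x^*\|>1$ has $\|t-x\|>1-\eta$, so $P(t)\le Le^{\ell(x)-K}$. By Lemma 5, the risk is at most

$$13\,mL\,(W_\epsilon+2)\,e^{-Q^\epsilon}.$$

Here $\Lambda=n\rho/p_0$, $e^\Delta\le1/p_0\le\Lambda$, and $W_\epsilon\le n\ln(1/p_0)\le\Lambda$. Thus $m=\Lambda^{O(d)}$, and the whole prefactor is $\Lambda^{O(d)}$. □

*Theorem 6:* For every norm and every $\epsilon>0$, we have $R_V^\epsilon\ge e^{-Q^\epsilon}/(2\Lambda)$.

*Proof:* Use the two-point instance of Theorem 2, centered at the origin. It fits in the ball for small $\zeta$ because $\rho>1$. All bounds below are continuous in the flip probabilities, so it suffices to treat the limit $\zeta\to0$, in which they equal $p_i$. A private mechanism then yields an $\epsilon$-private rule for the associated vote.

Fix the true label, and let $J(z)$ be the probability that this rule errs on the votes $z$. Changing one vote changes $J$ by a factor of at most $e^\epsilon$. This remains true after averaging over any of the other votes.

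Put $\tilde p_i=1/(1+e^{v_i})\ge p_i$. The ratio

$$\Gamma_i(t)=\frac{1-p_i+p_it}{1-\tilde p_i+\tilde p_it}$$

is nonincreasing in $t\ge0$. Therefore the error with flip probability $p_i$ is at least $\Gamma_i(e^\epsilon)$ times the error with flip probability $\tilde p_i$. Replacing the probabilities one at a time, for both labels, bounds the average error from below by $\mathcal E(\tilde{\mathbf p})\prod_i\Gamma_i(e^\epsilon)$.

If $v_i=w_i$, then $\Gamma_i=1$. Otherwise $v_i=\epsilon$. In both cases, direct calculation gives

$$\Gamma_i(e^\epsilon)\cdot2\sqrt{\tilde p_i(1-\tilde p_i)}=e^{-q_i^\epsilon}.$$

Applying (1) to $\tilde{\mathbf p}$, we find that the average error is at least

$$\tfrac12e^{-Q^\epsilon}\,\mathbb E\exp\Big(-\tfrac12\Big|\sum_iv_iz_i\Big|\Big).$$

Flip the coordinates of a uniform $z$ one at a time until it becomes $-z$. Each vector along the way is uniform, and the weighted sum moves to its negative in steps of at most $2\Delta$. So one of the first $n$ vectors has a sum in $[-\Delta,\Delta]$. The expectation above is thus at least $e^{-\Delta/2}/n\ge p_0/n\ge1/\Lambda$. □

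### C. Incentive Mechanism

The auction in [1] accepts any nonnegative worker scores and task targets that are fixed before bidding. Our bounds tell it which scores to use.

*Corollary 1:* Let $\beta\in(0,1)$, let $\mathcal S$ be a nonempty set of recruited workers, and put $b=\ln(1/\beta)$.

1. Without privacy, risk at most $\beta$ is achievable if $\sum_{i\in\mathcal S}q_i\ge b$. If all $w_i\le\omega$, it is achievable only if
$$\sum_{i\in\mathcal S}q_i\ge b-\tfrac12\ln(1+b)-O_\omega(1).$$
2. With $\epsilon$-differential privacy in dimension $d$ and $\|x^*\|\le\rho$, risk at most $\beta$ is achievable if $\sum_{i\in\mathcal S}q_i^\epsilon\ge b+C_0d\ln\Lambda$. It is achievable only if
$$\sum_{i\in\mathcal S}q_i^\epsilon\ge b-\ln(2\Lambda).$$

In the second part, $\Lambda$ may be computed from the whole worker pool.

*Proof:* Take logarithms in Theorems 1, 2, 5, and 6. For the necessary condition in part 1, either $Q\ge b$ or $\ln(1+Q)\le\ln(1+b)$. Enlarging $\Lambda$ preserves both statements in part 2. □

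The sufficient conditions are covering constraints of the same form as [1, Eq. (24)]. They can therefore be passed unchanged to the winner determination and pricing algorithms of [1]. The necessary conditions show that no aggregation rule permits a substantially weaker constraint.

### D. Summary of Design Details

A worker with mean error $\theta<\alpha$ contributes the same exponent as a voter with accuracy $1-\theta/(2\alpha)$. Without privacy, that exponent is

$$q=-\tfrac12\ln\big(1-(1-\theta/\alpha)^2\big).$$

Privacy leaves it unchanged as long as $\epsilon\ge\ln(2\alpha/\theta-1)$. As $\epsilon\to0$, it becomes $\epsilon(\alpha-\theta)/(2\alpha)+O(\epsilon^2)$. None of these expressions involves the norm.

## V. Performance Evaluation

We compare proved guarantees for workers with a common level $\theta$. No simulation is involved.

### A. Baseline Methods

The first baseline is the rule of [1] on $[0,1]$, whose guaranteed exponent per worker is $2(\alpha-\theta)^2$. Since $q\ge(\alpha-\theta)^2/(2\alpha^2)$, our exponent is larger by a factor of at least $1/(4\alpha^2)$. The gap is not only a matter of analysis. With equal levels that rule is the plain average, and for $x^*=0$ and Bernoulli$(\theta)$ reports its true exponent is the binary relative entropy $\mathrm{KL}(\alpha\|\theta)$. This tends to $0$ when $\alpha$ and $\theta$ shrink in proportion, while $q$ stays fixed.

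The other baselines are median rules, combined with Markov's inequality. If a majority of the reports lie within a radius $t$ of the truth, the median on the line is within $t$ of it. In general spaces, the rules in [5], [7], [8] are within $2t$ when they search the whole space, and within $3t$ when they select a report. A rule with factor $k$ thus obtains our exponent only at tolerance $2k\alpha$.

For the geometric median, [6, Theorem 3.1] combined with Markov's inequality gives a positive exponent only if $\alpha/\theta$ exceeds about $3.33$ in Hilbert spaces, or $6+4\sqrt2\approx11.7$ in general Banach spaces. Theorem 1 requires only $\alpha/\theta>1$.

### B. Numerical Results

Table I lists the number of workers at which each exponential bound first guarantees failure probability at most $0.05$, without privacy.

**TABLE I.** Workers required for $\alpha=0.1$ and $\beta=0.05$. A dash means that the bound gives no guarantee.

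| Rule | Space | $\theta=0.01$ | $\theta=0.02$ | $\theta=0.05$ |
|---|---|---|---|---|
| Fixed weights [1] | $[0,1]$ | 185 | 235 | 600 |
| Median | $\mathbb R$ | 6 | 14 | – |
| Factor-2 median | any norm | 14 | 147 | – |
| Factor-3 median | any norm | 35 | – | – |
| Algorithm 1 | any norm | 4 | 6 | 21 |

With privacy, the mechanism of [1] uses the budget $\epsilon=\ln(1/\beta)/\alpha$ however many workers are recruited. For the parameters in Table I this is about $30$. Algorithm 2 works at every $\epsilon>0$ and has the optimal exponent. Its polynomial prefactor is large, however, so Theorem 5 is informative only for large crowds.

## VI. Conclusion

For independent workers with known mean absolute errors, a continuous sensing task has the error exponent of a binary vote with flip probabilities $\theta_i/(2\alpha)$. Without privacy, this holds in every separable normed space, and an explicit weighted average attains it. With differential privacy, it holds for every norm in fixed dimension when the ground truth is bounded. The independence from the norm fails for every higher moment. We leave open whether the private exponent can be attained in time polynomial in the dimension, and whether the ratio between $R_V$ and $\mathcal E(\mathbf p)$ is bounded by an absolute constant.

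## References

[1] H. Jin, L. Su, H. Xiao, and K. Nahrstedt, "Incentive mechanism for privacy-aware data aggregation in mobile crowd sensing systems," *IEEE/ACM Trans. Netw.*, vol. 26, no. 5, 2018.

[2] S. Nitzan and J. Paroush, "Optimal decision rules in uncertain dichotomous choice situations," *Int. Econ. Rev.*, vol. 23, no. 2, 1982.

[3] D. Berend and A. Kontorovich, "Consistency of weighted majority votes," in *Proc. NIPS*, 2014.

[4] C. Gao, Y. Lu, and D. Zhou, "Exact exponent in optimal rates for crowdsourcing," in *Proc. ICML*, 2016.

[5] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[6] S. Minsker, "Geometric median and robust estimation in Banach spaces," *Bernoulli*, vol. 21, no. 4, pp. 2308–2335, 2015.

[7] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *J. Mach. Learn. Res.*, vol. 17, 2016.

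[8] A. Cholaquidis, E. Joly, and L. Moreno, "GROS: A general robust aggregation strategy," arXiv:2402.15442, 2024.

[9] G. Lugosi and S. Mendelson, "Near-optimal mean estimators with respect to general norms," arXiv:1806.06233, 2018.

[10] R. I. Oliveira and L. Resende, "Trimmed sample means for robust uniform mean estimation and regression," arXiv:2302.06710, 2023.

[11] P. J. Huber, "Robust confidence limits," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 10, 1968.

[12] A. Juditsky and A. Nemirovski, "Nonparametric estimation by convex programming," *Ann. Statist.*, vol. 37, 2009.

[13] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 48, no. 4, 2012.

[14] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. Roy. Statist. Soc. B*, vol. 86, no. 1, 2024.

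[15] M. Huber, "Improving Monte Carlo randomized approximation schemes," arXiv:1411.4074, 2014.

[16] C. L. Canonne, G. Kamath, A. McMillan, A. Smith, and J. Ullman, "The structure of optimal private tests for simple hypotheses," in *Proc. STOC*, 2019.

[17] B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz, and A. Ramdas, "Optimal rates for differentially private hypothesis testing with e-values," arXiv:2605.28952, 2026.

[18] H. Asi and J. C. Duchi, "Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms," in *Proc. NeurIPS*, 2020.

[19] S. B. Hopkins, G. Kamath, M. Majid, and S. Narayanan, "Robustness implies privacy in statistical estimation," in *Proc. STOC*, 2023.

[20] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[21] I. G. Shevtsova, "An improvement of convergence rate estimates in the Lyapunov theorem," *Doklady Math.*, vol. 82, 2010.
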